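# Determinantal Sampling in a Single Pass with Ridge Leverage Score Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Nyström methods keep a small dictionary of points sampled by their ridge leverage scores (RLSs). These scores are the marginals of a determinantal point process (DPP). We show that a sample of the DPP of the *entire* dataset can be extracted from the dictionary alone, in polynomial time. If the effective dimension is $d_{\rm eff}$, an independent RLS sample of expected size $d_{\rm eff}\ln(d_{\rm eff}/\delta)$ suffices for total variation error $\delta$. This is optimal for independent sampling, including the leading constant.

The extraction also works for adaptively built dictionaries. It gives a single-pass algorithm that stores $O(d_{\rm eff}\log(d_{\rm eff}/\delta))$ points, whatever the length of the stream, and returns a DPP sample at any time. A variant, for which we bound only the memory, samples *exactly* from $O(d_{\rm eff}\log n)$ of the $n$ points, where earlier exact methods use order $d_{\rm eff}^2$. For graphs on $N$ vertices, we sample a random spanning tree in one pass with $O(N\log N)$ stored edges, and with $N\,\mathrm{polylog}\,N$ bits when edges can be deleted. The proofs rest on an extension to determinants of the exponential race behind reservoir sampling.

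## 1 INTRODUCTION

Kernel ridge regression (KRR) on $n$ points involves an $n\times n$ kernel matrix, which is often too large to store. Nyström methods keep a subset of its columns. Alaoui and Mahoney [1] showed that $O(d_{\rm eff}\log n)$ columns suffice when they are sampled by their RLSs. Calandriello, Lazaric and Valko [4] showed how to maintain such a sample as the data arrive. They later obtained a dictionary of this size without revisiting discarded points [5].

The RLSs are the inclusion probabilities of a joint law, the DPP, which selects a set with probability proportional to a principal minor of the kernel matrix. The DPP has guarantees that independent sampling lacks. It uses $d_{\rm eff}$ columns on average, it attains the ideal form of the reconstruction bound of [1, 4] in expectation, and it gives an unbiased estimate of the KRR solution [11, 15]. The same family contains volume sampling of a basis and the uniform spanning tree. We ask whether a sequential algorithm can sample the DPP itself, using only the memory that is now spent on its marginals.

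The difficulty is that a dictionary preserves the spectrum only up to constant factors. The probability of a set is a ratio of determinants, in which these errors compound over $d_{\rm eff}$ directions. Earlier methods therefore use much larger subsamples, or many of them.

- Exact intermediate sampling [12, 9, 10] applies a rejection step to a subsample of order $d_{\rm eff}^2$.
- For spanning trees, Durfee et al. [13] use sparsifiers with about $N^{3/2}$ edges.
- The closest result is due to Anari, Liu and Vuong [2]. For any strongly Rayleigh law on sets of size $d$, they sample approximately by a Markov chain that reads $d\,\mathrm{polylog}\,n$ items in successive batches. We expect that storing these batches in advance gives an approximate one-pass sampler, although we have not seen this stated.
- Mahabadi et al. [22] simulate adaptive sampling of $k$ rows in one pass. Its probabilities can exceed those of volume sampling by a factor of up to $k!$.

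**Main contributions.** We introduce `Extract`, which turns one dictionary into a DPP sample of the full data. It needs $d_{\rm eff}\ln(d_{\rm eff}/\delta)$ independently sampled points (Thm. 1), and $d_{\rm eff}\ln(d_{\rm eff}/2\delta)$ can be necessary (Prop. 2).

Combining it with a simple dictionary update gives `Det-Reservoir`, a single-pass sampler whose memory and error do not depend on $n$ or on a condition number (Thm. 2). We then reduce the size of exact intermediate sampling from quadratic to nearly linear, also in one pass (Thm. 3). Finally, we sample spanning trees from graph streams (Thm. 4).

The central identity (Lem. 1) is a probabilistic form of the cancellation between a determinant and a complex Gaussian integral. For graphs, this cancellation is the forest-root formula of Brydges and Imbrie [3]; see also Kenyon and Winkler [19]. What is new, to our knowledge, is its use to remove the bias of subsampling.

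## 2 BACKGROUND

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\lambda^S=\prod_{i\in S}\lambda_i$. The principal submatrix of $K$ on $S$ is $K_S$, the pseudoinverse of $M$ is $M^+$, and $\mathrm{TV}$ is total variation distance. Running times count exact operations on real numbers. Streams are fixed in advance.

### 2.1 Ridge Leverage Scores and Determinantal Point Processes

The data are nonzero feature vectors $\phi_1,\dots,\phi_n$, accessed through the kernel $K_{ij}=\phi_i^\top\phi_j$. We identify their span with $\mathbb R^D$, so $D\le n$. Fix $\gamma\ge0$. For $\mathcal I,S\subseteq[n]$ put
$$A_{\mathcal I}=\gamma I+\sum_{i\in\mathcal I}\phi_i\phi_i^\top,\qquad A=A_{[n]},\qquad c(S)=\gamma^{D-|S|}\det K_S,$$
with $0^0=1$, and $c(S)=0$ if $|S|>D$. The Cauchy–Binet formula gives
$$\det\Big(\gamma I+\sum_{i\in\mathcal I}\lambda_i\phi_i\phi_i^\top\Big)=\sum_{S\subseteq\mathcal I}c(S)\lambda^S.\tag{1}$$

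**Definition 1.** The RLS of item $i$, the effective dimension and the DPP are
$$\tau_i=\phi_i^\top A^{-1}\phi_i,\qquad d_{\rm eff}=\sum_i\tau_i,\qquad \mu(S)=\frac{c(S)}{\det A}.$$

For $\gamma>0$ we have $\tau_i=[K(K+\gamma I)^{-1}]_{ii}$ and $\mu(S)\propto\det(K_S/\gamma)$. For $\gamma=0$, $\mu$ is supported on bases and $d_{\rm eff}$ is the rank. Differentiating (1) shows that $\mathbb P_{S\sim\mu}(i\in S)=\tau_i$. A subscript $t$, as in $K_t$, $\mu_t$ and $d_{{\rm eff},t}$, refers to the first $t$ items.

### 2.2 Nyström Approximation with Determinantal Sampling

**Proposition 1** ([11, 15]). *Let $\gamma>0$, $S\sim\mu$ and $\widetilde K=K_{:,S}K_S^{-1}K_{S,:}$. Then $\mathbb E|S|=d_{\rm eff}$ and*
$$\mathbb E[K-\widetilde K]=\gamma K(K+\gamma I)^{-1}.$$
*If $K$ is invertible, then for any labels $\mathbf y$ the vector $K_S^{-1}\mathbf y_S$, padded with zeros, has mean $(K+\gamma I)^{-1}\mathbf y$.*

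**Discussion.** The guarantee of [1, 4] is $K-\widetilde K\preceq\frac{\gamma}{1-\varepsilon}K(K+\gamma I)^{-1}$ with high probability, at the cost of oversampling by a factor of order $\varepsilon^{-2}\log n$ or more. The DPP achieves $\varepsilon=0$ in expectation without oversampling.

## 3 EXTRACTING A DETERMINANTAL SAMPLE FROM A DICTIONARY

We first describe the dictionaries to which our method applies.

**Definition 2.** A *thinning scheme* starts with all items and with $p_i=1$. At each step it chooses a surviving item $i$ and proposes a value $p'\in(0,p_i]$. With probability $p'/p_i$ it keeps the item and sets $p_i=p'$. Otherwise it removes the item. The choices may depend on the data, on earlier outcomes and on independent randomness. The scheme stops almost surely and returns the surviving set $\mathcal I$ with the values $(p_i)_{i\in\mathcal I}$.

Independent sampling is a thinning scheme. So is the `Shrink-Expand` procedure of [4], whose weights are $1/p_i$.

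### 3.1 A Determinantal Race

Draw three independent objects:

- a set $S^\star\sim\mu$;
- a complex Gaussian vector $g\in\mathbb C^D$ with density $\pi^{-D}\det(A)\,e^{-g^*Ag}$;
- independent standard exponentials $E_1,\dots,E_n$.

Define the *clocks*
$$s_i=x_i+E_i\,\mathbf 1\{i\notin S^\star\},\qquad\text{where } x_i=x_i(g)=|\phi_i^\top g|^2.\tag{2}$$
Each $x_i$ is exponential with mean $\tau_i$. We call this construction the *race*, and $S^\star$ its *winner*.

**Lemma 1.** *The clocks $s_1,\dots,s_n$ are independent standard exponentials.*

*Proof.* Let $\theta_i\ge0$, $\lambda_i=1+\theta_i$ and $\Delta=\det(\gamma I+\sum_i\lambda_i\phi_i\phi_i^\top)$. The Gaussian integral and (1) give
$$\mathbb E\,e^{-\sum_i\theta_ix_i}=\frac{\det A}{\Delta},\qquad \mathbb E\,e^{-\sum_{i\notin S^\star}\theta_iE_i}=\sum_S\frac{c(S)}{\det A}\,\frac{\lambda^S}{\lambda^{[n]}}=\frac{\Delta}{\lambda^{[n]}\det A}.$$
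Their product is $\prod_i(1+\theta_i)^{-1}$, which is the Laplace transform of independent standard exponentials. ∎

When $D=1$ and $\gamma=0$, the winner is the item that minimizes $s_i/\phi_i^2$. This is weighted reservoir sampling [14].

In general, Lem. 1 lets us drive any thinning scheme by the clocks of a race. A winning item has a clock of order $\tau_i$, so the winner is likely to survive the thinning. It remains to recover it without the removed items.

### 3.2 The `Extract` Algorithm

Given a dictionary $(\mathcal I,p)$, put
$$w_i=-\ln(1-p_i)\in(0,\infty],\qquad y_i(g)=1-(1-p_i)e^{x_i(g)}.$$
Thus $y_i>0$ exactly when $x_i<w_i$.

> **Algorithm 1: `Extract`**
>
> **Input:** $K_{\mathcal I}$, $\gamma$ and $(p_i)_{i\in\mathcal I}$. If $\mathcal I$ is empty, return $\emptyset$.
>
> 1. Factor $K_{\mathcal I}$ to represent the $\phi_i$, $i\in\mathcal I$, in $\mathbb R^r$, where $r=\operatorname{rank}K_{\mathcal I}$.
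> 2. Draw $g\in\mathbb C^r$ with density proportional to
> $$f(g)=\mathbf 1\{y>0\}\;e^{-g^*A_{\mathcal I}g}\;y^{\mathcal I}\,\det\Big(\gamma I+\sum_{i\in\mathcal I}\frac{\phi_i\phi_i^\top}{y_i}\Big).$$
> 3. Return a sample of the DPP with parameter $\gamma$ on the vectors $\phi_i/\sqrt{y_i(g)}$, $i\in\mathcal I$.

Setting $g=0$ would give the DPP of the dictionary with its usual weights $1/p_i$. Step 2 perturbs these weights at random, and the perturbation corrects the bias.

**Lemma 2.** *If $A_{\mathcal I}$ is invertible on $\mathbb R^D$, then `Extract` returns $S\subseteq\mathcal I$ with probability*
$$\mathrm{Ext}_{\mathcal I,p}(S)=\frac{c(S)}{p^{\mathcal I}\,\pi^D}\int_{\mathbb C^D}\mathbf 1\{y>0\}\,e^{-g^*A_{\mathcal I}g}\,y^{\mathcal I\setminus S}\,dg.\tag{3}$$
*For every input, $f$ is log-concave, and `Extract` can be implemented to total variation error $\eta$ in time $\mathrm{poly}(|\mathcal I|,\log(1/\eta))$.*

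The theorems below refer to the ideal algorithm. The implementation adds $\eta$ to their error.

### 3.3 Analysis of `Extract`

**Theorem 1.** *Let $\Lambda>0$. Let $\nu$ be the law of the set obtained by running a thinning scheme and then `Extract`.*

*(a) If items are kept independently with fixed probabilities $p_i\ge1-e^{-\Lambda\tau_i}$, then for every $S$,*
$$\nu(S)\ge(1-e^{-\Lambda})^{|S|}\mu(S).$$

*(b) For every thinning scheme,*
$$\mathrm{TV}(\nu,\mu)\le d_{\rm eff}\,e^{-\Lambda}+\mathbb P\big(\text{some step proposes }p'<1-e^{-\Lambda\tau_i}\text{ for its item }i\big).$$

*In particular, let $0<\delta<d_{\rm eff}$, $\Lambda=\ln(d_{\rm eff}/\delta)$ and $p_i=1-e^{-\Lambda\tau_i}$. Then independent sampling keeps at most $d_{\rm eff}\ln(d_{\rm eff}/\delta)$ items in expectation, and $\mathrm{TV}(\nu,\mu)\le\delta$.*

**Proposition 2.** *For every integer $k\ge2$ and $0<\delta\le1/2$, there is a dataset with $d_{\rm eff}=k$ and the following property. If a procedure keeps items independently, with any probabilities, and outputs a subset of them within total variation $\delta$ of $\mu$, then it keeps more than $k\ln(k/2\delta)$ items in expectation.*

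**Discussion.** The two bounds differ by $d_{\rm eff}\ln2$. The lower bound is a coupon collector argument, and it holds even for procedures that see all the data.

Part (b) applies to the `INK-Oracle` algorithm of [4] without any change to that algorithm. With budget $\overline q$ and an $(\alpha,\beta)$-oracle, each of its proposals is at least $\overline q\,\tau_i/(2\alpha\beta d_{\rm eff})$. At the budget prescribed in [4, Thm. 1], its dictionary therefore yields a sample within $\delta$ of the DPP.

The proof is in App. A. Its main step shows that, given the history of the scheme, the probability that a set $S\subseteq\mathcal I$ is the winner is at most $\mathrm{Ext}_{\mathcal I,p}(S)$. Informally, ignoring the removed competitors can only help $S$. Since $\mathrm{Ext}_{\mathcal I,p}$ has total mass one, the error is at most the probability that part of the winner was removed.

## 4 SEQUENTIAL DETERMINANTAL SAMPLING

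### 4.1 The `Det-Reservoir` Algorithm

We now maintain the dictionary without an oracle. The update follows the resparsification methods of [18, 4, 5, 20]. Each stored item has a weight $b_i$, and its score within the weighted dictionary is
$$\ell_i=b_i\,\phi_i^\top\widehat A^{+}\phi_i,\qquad\widehat A=\gamma I+\sum_{j\in\mathcal I}b_j\phi_j\phi_j^\top.$$
These are the RLSs of the matrix $(\sqrt{b_ib_j}K_{ij})_{i,j\in\mathcal I}$, so they can be computed from the stored points.

> **Algorithm 2: `Det-Reservoir`**
>
> **Input:** $\gamma\ge0$ and an oversampling factor $q$. Start with $\mathcal I=\emptyset$.
>
> For $t=1,2,\dots$:
>
> 1. Add item $t$ to $\mathcal I$ with $b_t=1$.
> 2. While some $i\in\mathcal I$ has $\ell_i<1/q$, take the first such $i$ and toss a fair coin. On heads, double $b_i$. On tails, remove $i$. Recompute the scores.
> 3. If a sample is requested, return `Extract` applied to $\mathcal I$ with $p_i=1/b_i$.

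**Theorem 2.** *Let $q\ge6$. For any time $t$, put $d_t=\max\{1,d_{{\rm eff},t}\}$ and $\delta_t=9d_te^{-q/6}$.*

*(a) The set returned at time $t$ is within total variation $\delta_t$ of $\mu_t$.*

*(b) After step $t$, $\mathbb E|\mathcal I|\le q\,d_{{\rm eff},t}$. With probability at least $1-\delta_t$, the algorithm never holds more than $4qd_t+1$ items up to time $t$. If $\gamma=0$, it surely holds at most $q\,d_{{\rm eff},t}+1$.*

**Discussion.** Taking $q=6\ln(9d_n/\delta)$ gives error $\delta$ with $O(d_n\log(d_n/\delta))$ stored points. A polynomial upper bound on $d_n$ is enough to set $q$. There are at most two tosses per item on average, and each costs time polynomial in the dictionary size.

The guarantee concerns each requested sample separately. Independent samples can be obtained from independent reservoirs.

### 4.2 Exact Sampling

With a Poisson sample and a rejection step, the error can be turned into a failure that the algorithm reports.

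**Theorem 3.** *Let $\gamma>0$ and $0<\delta\le1/2$. In each setting below there is a sampler that reports failure with probability at most $\delta$. Conditionally on not failing, its output has exactly the DPP law.*

*(a) Given $\widehat A$ with $A/2\preceq\widehat A\preceq2A$, the sampler uses one independent sample of the items, of expected size $O(d_{\rm eff}\log(n/\delta))$.*

*(b) Given a bound $n$ on the stream length, the sampler makes one pass and answers at any time $t$. With probability at least $1-\delta$ it stores*
$$O\big((1+\log\det(I+K_n/\gamma))\log(n/\delta)\big)$$
*points.*

Here $\log\det(I+K_n/\gamma)\le d_{{\rm eff},n}\,(1+\ln(1+\|K_n\|/\gamma))$. The output probabilities are explicit integrals determined by the stored points. We do not bound the time needed to evaluate them.

Combining Thm. 3(b) with Prop. 1 gives the following.

**Corollary 1.** *At any time $t$, conditionally on not failing, the sampler selects $d_{{\rm eff},t}$ columns in expectation, and*
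$$\mathbb E[K_t-\widetilde K_t]=\gamma K_t(K_t+\gamma I)^{-1}.$$
*If $K_t$ is invertible, interpolating the labels of the selected points gives an unbiased estimate of the KRR solution on all $t$ points.*

### 4.3 Random Spanning Trees

Give an edge $e=\{u,v\}$ of weight $\omega_e$ the vector $\sqrt{\omega_e}(\mathbf e_u-\mathbf e_v)$, and take $\gamma=0$. Then $\mu$ selects a spanning tree with probability proportional to the product of its weights.

**Theorem 4.** *Consider a stream whose final graph is connected and has $N$ vertices.*

*(a) For insertions with arbitrary positive weights, one pass storing at most $6N\ln(9N/\delta)$ edges yields a spanning tree within total variation $\delta$ of $\mu$, for any $\delta\in(0,1)$.*

*(b) For insertions and deletions in a simple unweighted graph, and any fixed $C$, a one-pass sketch of $N\,\mathrm{polylog}\,N$ bits yields a sample within total variation $N^{-C}$ of the uniform spanning tree.*

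*In both cases the tree is extracted in polynomial time, as in Lem. 2.*

## 5 CONCLUSION

A dictionary sampled from the marginals of a DPP carries enough information to sample the DPP. For independent sampling, the coupon collector bound gives the required size up to an additive $d_{\rm eff}\ln 2$, and a single pass attains it up to a constant factor.

Several questions remain. Our lower bound covers independent sampling only, so a different streaming method might store $O(d_{\rm eff})$ points. We do not treat DPPs conditioned on a size smaller than the rank. Finally, `Extract` relies on general log-concave sampling. A faster implementation, and an efficient version of the exact sampler, would be useful in practice.

## A Extended proofs of Sections 2 and 3

We use two published results.

**Proposition 3** (Gaussian correlation inequality [24]). *For a centered Gaussian vector and symmetric convex sets $B,B'$, we have $\mathbb P(B\cap B')\ge\mathbb P(B)\mathbb P(B')$.*

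Integrating over level sets gives $\mathbb E[h\mathbf 1_B]\ge\mathbb E[h]\,\mathbb P(B)$ for every even log-concave function $h$.

**Proposition 4** ([21]). *Let $f$ be an unnormalized log-concave density on $\mathbb R^M$, given by an evaluation oracle and maximal at $0$. Suppose that its second moment is at most $R^2$, and that every superlevel set of probability at least $1/8$ contains the ball of radius $\rho$ about $0$. Then it can be sampled to total variation error $\eta$ in time $\mathrm{poly}(M,R/\rho,\log(1/\eta))$.*

**Proof of Proposition 1.** Let $\psi=\sum_iv_i\phi_i$. Applying (1) with $\psi$ as an additional item gives
$$\det(A)\,\psi^\top A^{-1}\psi=\det(A+\psi\psi^\top)-\det A=\frac1\gamma\sum_Sc(S)\operatorname{dist}\big(\psi,\operatorname{span}\{\phi_i\}_{i\in S}\big)^2.$$
The squared distance is $v^\top(K-\widetilde K)v$, and $\psi^\top A^{-1}\psi=v^\top K(K+\gamma I)^{-1}v$. This proves the matrix identity.

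Hence $\mathbb E\widetilde K=K(K+\gamma I)^{-1}K$. Multiplying by $K^{-1}$ on both sides gives the last claim. ∎

**Proof of Lemma 2.**

*The output law.* Run the race on the items of $\mathcal I$ alone, and consider the event that $s_i<w_i$ for all $i\in\mathcal I$. By Lem. 1 it has probability $p^{\mathcal I}$. Since $\mathbb P(x_i+E_i<w_i\mid g)=(y_i)_+$, the joint density of $(S^\star,g)$ on this event is
$$c(S)\,\pi^{-D}e^{-g^*A_{\mathcal I}g}\,\mathbf 1\{y>0\}\,y^{\mathcal I\setminus S}.$$
By (1), its sum over $S$ is proportional to $f(g)$. For fixed $g$ it is proportional to $c(S)/y^S$, which is the DPP of step 3. So `Extract` samples the winner conditionally on this event, and (3) follows.

The choice between $\mathbb R^r$ and $\mathbb R^D$ does not matter. For $\gamma>0$, the law of the winner depends only on $K_{\mathcal I}$, and so does the covariance $K_{\mathcal I}(K_{\mathcal I}+\gamma I)^{-1}$ of $(\phi_i^\top g)_{i\in\mathcal I}$. For $\gamma=0$, invertibility means that $r=D$.

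*Log-concavity.* Work in $\mathbb R^r$ and let $m=|\mathcal I|$. On $\{y>0\}$ we have $f(g)=e^{-g^*A_{\mathcal I}g}P(y(g))$, where
$$P(y)=\sum_{S\subseteq\mathcal I}c(S)\,y^{\mathcal I\setminus S}.$$
The polynomial $P$ is nondecreasing on the positive orthant. For $\gamma>0$ it equals $\gamma^{r-m}\det(K_{\mathcal I}+\gamma\operatorname{Diag}y)$, so it is log-concave there. The case $\gamma=0$ follows by continuity. Each $y_i$ is a concave function of $g$. Hence $f$ is log-concave. It is also even, so it is maximal at $0$.

*Running time.* Use coordinates in which $\|g\|^2=\gamma g^*g+\sum_ix_i/p_i$ is the squared Euclidean norm on $\mathbb R^M$, where $M=2r$. We claim that
$$1-\|g\|^2\le f(g)/f(0)\le e^{m-\|g\|^2/2}.\tag{4}$$

For the lower bound, let $\|g\|<1$. Then $e^{-x_i}y_i/p_i\ge1-x_i/p_i>0$. Since $y\le p$, we also have $P(y)\ge P(p)\prod_i(y_i/p_i)$. Therefore
$$f(g)/f(0)\ge e^{-\gamma g^*g}\prod_i(1-x_i/p_i)\ge1-\|g\|^2.$$

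For the upper bound, start from $f(g)/f(0)\le e^{-\gamma g^*g-\sum_ix_i}$. On the support, $x_i/p_i\le w_i/p_i\le2$ if $p_i\le1/2$, and $x_i/p_i\le2x_i$ otherwise. Thus $\|g\|^2\le2(\gamma g^*g+\sum_ix_i)+2m$, which proves (4).

By (4), $\mathbb P(\|g\|>R)\le e^{O(m\log2m)-R^2/4}$, so the second moment is $O(m\log2m)$.

Next let $u$ be a unit vector, and let $h$ be the marginal density in direction $u$. It is even and log-concave. For $g\perp u$ and $|\sigma|\le1/2$, log-concavity and (4) give
$$f\big((1-1/M)g+\sigma u/M\big)\ge\tfrac34f(g).$$
Integrating over $g$ gives $h(\sigma/M)\ge\frac34(1-1/M)^{M-1}h(0)\ge h(0)/4$. Hence $\max h=h(0)\le4M$. A symmetric convex set of probability at least $1/8$ therefore has half-width at least $1/(64M)$ in every direction, and so contains the ball of that radius.

Prop. 4 now implements step 2. Step 3 samples a DPP on $m$ items, which takes polynomial time [16]. ∎

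**Proof of Theorem 1.** Condition on the scheme's independent randomness. Run the race on all $n$ items, and let item $i$ survive a proposal $p'$ exactly when $s_i<-\ln(1-p')$. By Lem. 1 this reproduces the law of the scheme.

Let $H$ be the sequence of outcomes. Each of its countably many values $h$ determines $(\mathcal I,p)$. The event $\{H=h\}$ is a product of intervals: $s_i\in[0,w_i)$ for $i\in\mathcal I$, and $s_j\in J_j$ for some interval $J_j$ when $j\notin\mathcal I$. Thus
$$\mathbb P(H=h)=p^{\mathcal I}\prod_{j\notin\mathcal I}\mathbb P(s_j\in J_j).$$
For $S\subseteq\mathcal I$, the definition of the race gives
$$\mathbb P(S^\star=S,H=h)=\frac{c(S)}{\pi^D}\int\mathbf 1\{y>0\}\,e^{-g^*A_{\mathcal I}g}\,y^{\mathcal I\setminus S}\prod_{j\notin\mathcal I}\Big(e^{-x_j}\,\mathbb P(x_j+E_j\in J_j\mid g)\Big)\,dg.$$
Each factor in the last product satisfies
$$e^{-x_j}\,\mathbb P(x_j+E_j\in J_j\mid g)=\int_{J_j\cap[x_j,\infty)}e^{-s}\,ds\le\mathbb P(s_j\in J_j).$$
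Comparing with (3), we obtain
$$\mathbb P(S^\star=S,H=h)\le\mathbb P(H=h)\,\mathrm{Ext}_{\mathcal I,p}(S).$$
If $A_{\mathcal I}$ is singular, then $c(S)=0$ and this inequality is trivial. Summing over the histories with $S\subseteq\mathcal I$ gives
$$\nu(S)\ge\mathbb P(S^\star=S,\ S\subseteq\mathcal I).\tag{5}$$

(a) On $\{S^\star=S\}$, we have $S\subseteq\mathcal I$ exactly when $x_i<w_i$ for all $i\in S$. These events are symmetric convex sets in $g$ and are independent of $S^\star$. Each has probability $1-e^{-w_i/\tau_i}\ge1-e^{-\Lambda}$. Prop. 3 and (5) give the claim.

(b) By (5),
$$\mathrm{TV}(\nu,\mu)=\sum_S(\mu(S)-\nu(S))_+\le\mathbb P(S^\star\not\subseteq\mathcal I).$$
If no proposal is below $1-e^{-\Lambda\tau_i}$, then every removed item has $s_i\ge\Lambda\tau_i$. The probability that some item of $S^\star$ has such a clock is at most
$$\sum_i\mathbb P(i\in S^\star)\,\mathbb P(x_i\ge\Lambda\tau_i)=d_{\rm eff}\,e^{-\Lambda}.$$

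The last assertion of the theorem follows from (b) and $1-e^{-\Lambda\tau_i}\le\Lambda\tau_i$. ∎

**Proof of Proposition 2.** Take $\gamma=0$ and $m$ copies of each of $k$ orthonormal vectors. Then $\mu$ picks one uniform item from each group. Suppose that $\sum_ip_i\le k\lambda$, where $\lambda=\ln(k/2\delta)$.

Call an item *light* if $p_i\le m^{-1/2}$. At most $k\lambda\sqrt m$ items are not light. A sample of $\mu$ therefore contains a light item from every group with probability at least $1-k\lambda/\sqrt m$.

Light items satisfy $1-p_i\ge e^{-p_i/(1-m^{-1/2})}$. By concavity of $\ln(1-e^{-x})$, the kept set contains a light item from every group with probability at most
$$\big(1-e^{-\lambda/(1-m^{-1/2})}\big)^k.$$
As $m\to\infty$ this tends to $(1-2\delta/k)^k\le e^{-2\delta}<1-\delta$. Both bounds are uniform in $p$, so the error exceeds $\delta$ for large $m$. ∎

## B Proof of Theorem 2

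Fix $t$. Let $A$, $\tau_i$ and $d_{\rm eff}$ refer to the first $t$ items, and put $\Lambda=q/6$. Set $b_j=1$ for items $j\le t$ that have not arrived, and $b_j=0$ for removed items.

Each toss replaces one weight $b_i$ by $2b_i$ or by $0$, with equal probability. Any function of $b$ that is affine in each coordinate is therefore a martingale, indexed by the tosses up to the end of step $t$. Each toss removes an item with probability $1/2$, so the process stops almost surely. It is a thinning scheme with proposals $p'=1/(2b_i)$.

Call a toss on $i$ *premature* if $2\Lambda\tau_ib_i>1$ just before it. Every other toss has $p'\ge\Lambda\tau_i\ge1-e^{-\Lambda\tau_i}$. Let $J=\{j:2\Lambda\tau_j\le1\}$. Until the first premature toss,
$$b_j=1\ \text{ for }j\notin J,\qquad\Lambda\tau_jb_j\le1\ \text{ for }j\in J.\tag{6}$$

**A martingale.** Given numbers $0\le a_j\le\tau_j$ with $\sum_ja_j\le1$, define
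$$X_a=\sum_ja_j(b_j-1),\qquad Z_a=\prod_{j\in J}\frac{1+(e-1)\Lambda a_jb_j}{1+(e-1)\Lambda a_j}.$$
Then $Z_a$ is a nonnegative martingale started at $1$. In the numerators use $1+(e-1)u\ge e^u$ for $u\in[0,1]$, and in the denominators use $1+u\le e^u$. While (6) holds, this gives
$$Z_a\ge\exp\big(\Lambda(X_a-(e-2))\big).\tag{7}$$
We will use Ville's inequality: a nonnegative martingale started at $1$ ever reaches $z$ with probability at most $1/z$.

**Sampling accuracy.** Fix $i$ and put $v=A^{-1}\phi_i$. Take $a_i=0$, and $a_j=(v^\top\phi_j)^2/\tau_i$ for $j\ne i$. Cauchy–Schwarz gives $a_j\le\tau_j$, and $v^\top Av=\tau_i$ gives $\sum_ja_j\le1$.

Suppose that the first premature toss is on $i$. Just before it, (6) gives
$$v^\top\widehat Av\le\tau_i\big(1+X_a+\tau_i(b_i-1)\big)\le\tau_i(1+X_a+1/\Lambda).$$
Since $\phi_i$ lies in the range of $\widehat A$, Cauchy–Schwarz also gives
$$\tau_i^2=(\phi_i^\top v)^2\le(\ell_i/b_i)\,v^\top\widehat Av.$$
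Hence $b_i\tau_i\le\ell_i(1+X_a+1/\Lambda)$. But $b_i\tau_i>1/(2\Lambda)$ and $\ell_i<1/(6\Lambda)$, so $X_a>2-1/\Lambda$. By (7),
$$b_iZ_a\ge\frac{e^{(4-e)\Lambda-1}}{2\Lambda\tau_i}.$$
Because $Z_a$ does not involve $b_i$, the product $b_iZ_a$ is also a nonnegative martingale started at $1$. The first premature toss is therefore on $i$ with probability at most
$$2e\Lambda\tau_i\,e^{-(4-e)\Lambda}\le\frac{2}{3-e}\,\tau_ie^{-\Lambda}\le8\tau_ie^{-\Lambda}.$$
Summing over $i$, a premature toss occurs with probability at most $8d_{\rm eff}e^{-\Lambda}$. Thm. 1(b) now gives (a).

**Space complexity.** At the end of each step, every stored item has $\ell_i\ge1/q$. Thus $|\mathcal I|\le q\sum_{i\in\mathcal I}\ell_i$. During the next step the algorithm holds at most one more item. For $\gamma=0$, the sum is the rank of the dictionary, which proves all the claims in that case.

For $\gamma>0$, put $\Sigma(b)=\sum_{j\le t}b_j\phi_j\phi_j^\top$ and
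$$F(b)=\operatorname{Tr}\big[\Sigma(b)(\Sigma(b)+\gamma I)^{-1}\big].$$
This function is concave and nondecreasing. It satisfies $F(\mathbf 1)=d_{\rm eff}$ and $\sum_{i\in\mathcal I}\ell_i\le F(b)$. At the end of step $t$, Fatou's lemma gives $\mathbb Eb_j\le1$. Jensen's inequality then gives $\mathbb E|\mathcal I|\le q\,d_{\rm eff}$.

Moreover, $\partial_jF(\mathbf 1)=\gamma\phi_j^\top A^{-2}\phi_j\in[0,\tau_j]$. By concavity,
$$F(b)\le d_{\rm eff}+\sum_jb_j\tau_j.$$
Take $a_j=\tau_j/d_t$. By (7), the probability that $X_a$ exceeds $2$ before any premature toss is at most $e^{-(4-e)\Lambda}\le e^{-\Lambda}$. Outside an event of probability $(8d_{\rm eff}+1)e^{-\Lambda}\le\delta_t$, we therefore have $\sum_jb_j\tau_j\le3d_t$ throughout. Then $F(b)\le4d_t$, which completes (b). ∎

## C Proofs of Theorems 3 and 4

We use the following results.

**Proposition 5** (matrix Chernoff bound [25]). *Let $Y$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$, with $\mathbb EY\succeq aI$. Then $\mathbb P(Y\not\succeq\frac a2I)\le De^{-a/(8R)}$.*

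**Proposition 6** (online row sampling [6], after [8]). *For $\gamma>0$, there is a one-pass algorithm that only adds weighted points to its dictionary and has the following guarantee. With probability $1-\delta$, its regularized covariance satisfies $A_t/2\preceq\widehat A_t\preceq2A_t$ for all $t\le n$, and it stores $O((1+\log\det(I+K_n/\gamma))\log(n/\delta))$ points.*

**Proposition 7.** *The following hold, with failure probability any fixed inverse power of $N$ in (i) and (ii).*

*(i) [17] Under edge insertions and deletions in a simple graph with Laplacian $L$, a sketch of $N\,\mathrm{polylog}\,N$ bits yields, in polynomial time, a weighted graph whose Laplacian satisfies $L/2\preceq\widehat L\preceq L$.*

*(ii) [7] CountSketch is a random linear map with $O(\epsilon^{-2}\log N)$ rows and a polylogarithmic seed. It recovers every coordinate of a fixed vector $v$ of length $\mathrm{poly}(N)$ to within $\epsilon\|v\|_2$.*

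*(iii) [23] Suppose a computation reads $R$ random bits once, using $s\ge\log R$ bits of memory. Generating these bits from a seed of length $O(s\log R)$ changes the law of its final state by at most $2^{-s}$ in total variation.*

**Proof of Theorem 3.** Put $\Lambda=32\ln(6n/\delta)$ and $\eta=ne^{-\Lambda/8}$. For now, let $\widehat A$ be any positive definite matrix, and set $w_i=\Lambda\phi_i^\top\widehat A^{-1}\phi_i$. Let $W$ contain $N_i\sim\mathrm{Poisson}(w_i)$ copies of item $i$, independently. For a multiset $V$ define
$$M_V=\gamma I+\sum_{j\in V}\frac{\phi_j\phi_j^\top}{w_j},\qquad f_V(g)=\pi^{-D}e^{-\gamma g^*g}\prod_{j\in V}\Big(1-\frac{x_j}{w_j}\Big)_+.$$
Call $V$ *good* if $M_V\succeq\widehat A/8$, and put $G(V)=\mathbf 1\{V\text{ good}\}\int f_V$. Treating copies as distinct, the sampler returns $T\subseteq W$ with probability
$$Q(T)=(1-\eta)\,\frac{c(T)}{w^T}\,G(W\setminus T).$$
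It reports failure with the remaining probability. Note that $c(T)=0$ if $T$ repeats an item.

*The probabilities sum to at most one.* Apply Lem. 1 to the race on $W$. It gives $\mathbb E\prod_{j\in W}e^{s_j}\mathbf 1\{s_j<w_j\}=w^W$. Expand the left side using (2) and the identity
$$\mathbb E\big[e^{x+E}\mathbf 1\{x+E<w\}\big]=e^x(w-x)_+.$$
The result is
$$\sum_{T\subseteq W}\frac{c(T)}{w^T}\int_{B_T}f_{W\setminus T}=1,\qquad B_T=\{g:x_i<w_i\text{ for all }i\in T\}.\tag{8}$$

The function $f_V$ is a constant multiple of $e^{-g^*M_Vg}$ times $\prod_{j\in V}e^{u_j}(1-u_j)_+$, where $u_j=x_j/w_j$. This product is even and log-concave in $g$, because $u+\ln(1-u)$ is concave and decreasing on $[0,1)$. For good $V$ and $|T|\le n$, Prop. 3 and a union bound give
$$\frac{\int_{B_T}f_V}{\int f_V}\ge1-\sum_{i\in T}\exp\Big(-\frac{w_i}{\phi_i^\top M_V^{-1}\phi_i}\Big)\ge1-ne^{-\Lambda/8}=1-\eta.$$
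So $Q(T)$ is at most the corresponding term of (8).

*The output is exact.* A set of items $S$ is represented by $\prod_{i\in S}N_i$ choices of $T$. Apply the Poisson identity $\mathbb E[N_ih(N_i-1)]=w_i\,\mathbb E\,h(N_i)$ to each $i\in S$. This gives
$$\mathbb P(\text{output }S)=(1-\eta)\,c(S)\,\mathbb E\,G(W)=\kappa\,\mu(S),\qquad\kappa=(1-\eta)\det(A)\,\mathbb E\,G(W).\tag{9}$$
The factor $\kappa$ does not depend on $S$, and (9) holds for every $\widehat A$.

*Failure is rare.* Now assume $A/2\preceq\widehat A\preceq2A$, so that $\Lambda\tau_i/2\le w_i\le2\Lambda\tau_i$. In particular, $\mathbb E|W|\le2\Lambda d_{\rm eff}$. If $g$ satisfies $x_j\le w_j/2$ for all $j$, then
$$\mathbb E\Big[\mathbf 1\{W\text{ good}\}\prod_{j\in W}\Big(1-\frac{x_j}{w_j}\Big)\Big]=e^{-\sum_{j=1}^nx_j}\,\mathbb P(W'\text{ good}),$$
where $W'$ is Poisson with means $w_j-x_j\ge w_j/2$. Adding copies preserves goodness. Let $W''$ be Poisson with means $w_j/2$, and let $g$ be distributed as in the race on all items. Then
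$$\kappa\ge(1-\eta)\,\mathbb P(x_j\le w_j/2\text{ for all }j)\,\mathbb P(W''\text{ good}).$$

The first probability is at least $1-ne^{-\Lambda/4}$. For the second, apply Prop. 5 to $A^{-1/2}M_{W''}A^{-1/2}$ with $a=1/2$ and $R=2/\Lambda$. To do so, split the deterministic term into small pieces and write the Poisson counts as limits of Bernoulli sums. With probability at least $1-ne^{-\Lambda/32}$, we get $M_{W''}\succeq A/4\succeq\widehat A/8$.

Hence $\kappa\ge1-3ne^{-\Lambda/32}=1-\delta/2$, which proves (a).

*One pass.* Run the algorithm of Prop. 6 independently, with failure probability $\delta/2$. Its matrices $\widehat A_t$ are always nondecreasing. So $w_{i,t}=\Lambda\phi_i^\top\widehat A_t^{-1}\phi_i$ is nonincreasing in $t$.

At step $t$, keep each stored copy of an item $i<t$ with probability $w_{i,t}/w_{i,t-1}$, and add $\mathrm{Poisson}(w_{t,t})$ copies of item $t$. Given the sequence $(\widehat A_t)$, the counts at time $t$ are independent Poisson variables with means $w_{i,t}$. Thus (9) holds conditionally on every such sequence. Averaging gives an exact sampler with success probability at least $1-\delta$.

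Poisson tail bounds and a union bound over $t$ show that, outside a further event of probability $\delta/2$, there are always $O(\Lambda(1+d_{{\rm eff},n}))$ copies. Since $d_{{\rm eff},n}\le\log\det(I+K_n/\gamma)$, the memory bound follows.

Finally, the sampler needs only kernel values between stored points. The weights and goodness can be computed in the span of those points. Also,
$$c(T)\int f_V=\det(K_T/\gamma)\;\mathbb E\prod_{j\in V}\big(1-|z_j|^2/w_j\big)_+,$$
where $z$ is a complex Gaussian vector with covariance $K_V/\gamma$. ∎

**Proof of Theorem 4.** Part (a) is Thm. 2 with $\gamma=0$, $q=6\ln(9N/\delta)$ and $d_{\rm eff}=N-1$.

For (b), we recover an independent edge sample by the method of [17]. Let $\Lambda=(C+2)\ln N$. For $0\le j\le\log_2N$, let $G_j$ retain each edge independently with probability $2^{-j}$. Let $B_j$ be its incidence matrix, with one row per vertex pair and zero rows for absent pairs. Maintain the sketch of Prop. 7(i). Independently, maintain a CountSketch of every column of every $B_j$, with $\epsilon$ a small constant multiple of $\Lambda^{-1/2}$. This takes $N\,\mathrm{polylog}\,N$ bits.

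Condition on a valid $\widehat L$. For each pair $e=\{u,v\}$, put
$$\phi_e=\mathbf e_u-\mathbf e_v,\qquad z_e=\widehat L^+\phi_e,\qquad\rho_e=\phi_e^\top z_e.$$
Then $\rho_e\ge2/N$, and $\rho_e\ge\tau_e$ when $e$ is an edge. Let $p_e=2^{-j(e)}$ be the smallest power of $1/2$ that is at least $\min\{1,\Lambda\rho_e\}$.

Coordinate $e$ of $B_{j(e)}z_e$ equals $\rho_e$ if $e\in G_{j(e)}$, and equals $0$ otherwise. By the maximum principle for electrical potentials, every coordinate has absolute value at most $\rho_e$. Moreover,
$$\mathbb E\|B_{j(e)}z_e\|_2^2=p_e\,z_e^\top Lz_e\le2p_e\rho_e\le4\Lambda\rho_e^2.$$
The scalar Chernoff bound gives $\|B_{j(e)}z_e\|_2^2=O(\Lambda\rho_e^2)$ for all pairs, except with probability $N^{-C-3}$. By linearity, the stored sketches determine a CountSketch of each $B_{j(e)}z_e$. They therefore recover coordinate $e$ to within $\rho_e/3$ for all pairs, except with a further probability $N^{-C-3}$.

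We thus recover $\mathcal I=\{e:e\in G_{j(e)}\}$. This is an independent sample of the edges, with known probabilities $p_e\ge\min\{1,\Lambda\tau_e\}$. By Thm. 1, `Extract` has error at most $Ne^{-\Lambda}=N^{-C-1}$.

It remains to store the random bits that define the graphs $G_j$. The final sketches do not depend on the order of the updates. They could therefore be computed by reading these bits once, pair by pair, in $N\,\mathrm{polylog}\,N$ space. The recovery step does not read the bits again. By Prop. 7(iii), they can be replaced by a seed of $N\,\mathrm{polylog}\,N$ bits with a negligible change in the output law. Taking the remaining failure probabilities small enough makes the total error at most $N^{-C}$. ∎
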